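\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\En{\mathcal E}
\def\eps{\epsilon}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{The optimal error exponent for estimation in the quadratic ARCH model
with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the probability of a fixed estimation error can decrease in the
stationary five-parameter quadratic ARCH model with memory parameter $0<d<1/2$ and
Gaussian innovations, given $n$ observations. Let $\kappa$ be the supremum of the
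orders of the finite moments of the process, and $\lambda=\kappa(1-d)-1$. We prove
that every estimator has worst-case error probability at least $n^{-\rho-o(1)}$,
where $\rho=\lambda(5-2d)/4<\infty$, even if only the intercept is unknown. If the
third moment is finite, this exponent is sharp, and it is approached by estimators
that know none of the parameters. For $\kappa>3$ the finite-past quasi-maximum
likelihood estimators are strictly worse: they err with probability at least
$n^{-\lambda-o(1)}$.
\end{abstract}

\noindent{\it Keywords:} quadratic ARCH process; long memory; large deviations;
minimax lower bound; quasi-maximum likelihood

\section{Introduction}

Grublyt\.e, Surgailis and \v Skarnulis \cite{GSS} studied estimation of
$\theta=(\gamma,\omega,a,d,c)$ in the generalized quadratic ARCH (GQARCH) model
\begin{equation}\label{model}
r_t=\zeta_t\sigma_t,\qquad \sigma_t^2=\omega^2+V_t^2+\gamma\sigma_{t-1}^2,\qquad
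V_t=a+c\sum_{j\ge1}j^{d-1}r_{t-j},
\end{equation}
with standardized i.i.d.\ innovations $\zeta_t$. The model comes from \cite{DGS,GS}.
It keeps the long memory of Robinson's LARCH model \cite{Rob}, while its volatility
stays away from zero. Two quasi-maximum likelihood estimators (QMLE) in \cite{GSS}
can be computed from a sample $r_1,\dots,r_n$. Both are consistent if
$\E|r_0|^3<\infty$. One of them is shown to be asymptotically normal at rate
$n^{\beta/2}$, $\beta<1-2d$, if $\E|r_0|^5<\infty$. For the long memory LARCH model,
results of this kind are due to Beran and Sch\"utzner \cite{BS}, and Bardet
\cite{Bar} gives a $\sqrt n$ limit theorem for a least squares estimator.

These works do not determine how fast the probability of an error larger than a
fixed $\delta$ can tend to zero. In regular i.i.d.\ models it can be made
exponentially small, however heavy the tails of the observations \cite{Che,Bah}. One
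might therefore expect that consistency in \eqref{model} can be strengthened to an
exponential bound, and that the moments of $r_t$ matter only for the QML method.

The present paper shows that both expectations fail, already for Gaussian $\zeta_t$.
Put
\begin{equation}\label{exps}
\kappa:=\sup\{p:\E|r_0|^p<\infty\},\qquad \lambda:=\kappa(1-d)-1,\qquad
\rho:=\frac{5-2d}{4}\,\lambda .
\end{equation}
In the finite variance region we have $2<\kappa<\infty$. We prove that no test
separates two fixed values of $a$ with error below $n^{-\rho-o(1)}$. Under the third
moment condition of \cite{GSS} we construct estimators of $\theta$ whose exponent is
arbitrarily close to $\rho$. For $\kappa>3$ we also show that the exponent of the two
QMLEs is at most $\lambda$.

The value of $\rho$ can be explained as follows. With probability about
$m^{-\lambda}$, a volatility burst of size $m^{1-d}$ has occurred about $m\gg n$
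steps before the sample. It turns the intercept into $a+L(1+t/m)^{d-1}$, with $L$ of
order one. Different triples $(a,L,m)$ give the same value and slope, so $a$ can be
recovered only from the curvature, whose effect on the sample is $(n/m)^2$. The
ordinary unobserved past masks smooth perturbations smaller than $n^{d-1/2}$. The two
quantities balance at $m=n^{(5-2d)/4}$.

We know of no earlier lower bound for error probabilities in long memory ARCH models.
Minimax rates for a different long memory model observed on a finite window, the
Hawkes process, were obtained in \cite{HM}. Several of our tools are borrowed. Power
tails of random recursions go back to Kesten \cite{Kes}, and the principle of one big
jump is classical \cite{Nag}. The random coefficient form of ARCH equations is due to
Tsay \cite{Tsa}. Proposition~\ref{index} adapts the finite-size criterion of Simon
and Lieb, in the form used in \cite{DT}. The likelihood bound in Lemma~\ref{fit}
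follows \cite{BC}, and the notation $\prec$ is from \cite{EKY}.

Sec.~2 describes the stationary solution and Sec.~3 defines the estimators. Sec.~4
states the theorems and the lemmas behind them. Sec.~5 contains the proofs.

\section{Properties of stationary solution}

The following assumptions hold throughout.

\medskip\noindent{\bf Assumption (A)} The $\zeta_t$ are i.i.d.\ $N(0,1)$.

\medskip\noindent{\bf Assumption (B)} $\Theta$ is a product of five nondegenerate
compact intervals, that for $a$ being $[a_1,a_2]$. On $\Theta$ we have $0<\gamma<1$,
$\omega>0$, $0<d<1/2$, $c>0$ and $q:=c^2\sum_{j\ge1}j^{2d-2}/(1-\gamma)<1$.

\medskip
Then \eqref{model} has a unique stationary $L^2$-solution \cite[Thm.~4]{GS}. We write
$\P_\theta$ for the law of $(r_1,\dots,r_n)$ and $\|\cdot\|$ for total variation
distance. Put $h:=1/2-d$ and $\bar\omega^2:=\omega^2/(1-\gamma)$. Let
$b(z):=cz^{d-1}$ for ${\rm Re}\,z>0$ and $b(z):=0$ for $z\le0$. For $F:\Z\to\R$ define
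\[
[F]_t^2:=\sum_{\ell\ge0}\gamma^\ell F(t-\ell)^2 .
\]
Thus $\sigma_t^2=\bar\omega^2+[V]_t^2$, $[b]_j\le Cj^{d-1}$ and $\sum_j[b]_j^2=q$.
We often use Rio's inequality \cite{Rio} for martingale differences $\xi_j$, and an
elementary convolution bound:
\begin{equation}\label{rio}
\Big\|\sum_j\xi_j\Big\|_p^2\le(p-1)\sum_j\|\xi_j\|_p^2\quad(p\ge2),\qquad
\sum_{j=1}^t(t-j+1)^{2d-2}j^{-\alpha}\le Ct^{-\alpha}\quad(0\le\alpha\le2-2d).
\end{equation}

Gaussianity allows us to make the model linear. Let
$\eta_t=(\eta_{t,*},\eta_{t,0},\eta_{t,1},\dots)$, $t\in\Z$, have i.i.d.\ $N(0,1)$
entries, and let $\F_t=\sigma(\eta_s,s\le t)$. Put
$\eta_t(F):=\sum_{\ell\ge0}\gamma^{\ell/2}\eta_{t,\ell}F(t-\ell)$. For $v\in\Z$ and
nonrandom $F$ with $[F]_v<\infty$, let $\M(v,F)$ denote the process
\[
r_t=\bar\omega\eta_{t,*}+\eta_t(V)\quad(t>v),\qquad
V_t=F(t)+\sum_{v<s<t}b(t-s)r_s\quad(t\in\Z).
\]
Given $\F_{t-1}$, $r_t$ is $N(0,\sigma_t^2)$ with $\sigma_t^2=\bar\omega^2+[V]_t^2$.
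We set $\zeta_t:=r_t/\sigma_t$. Let $G(s,s):=1$. For $t>s$ let $G(t,s)$ be the sum of
$\prod_{i=1}^k\eta_{s_i}(b(\cdot-s_{i-1}))$ over all paths $s=s_0<\dots<s_k=t$. It
depends only on $\eta_{s+1},\dots,\eta_t$, and
\begin{equation}\label{green}
r_t=\sum_{v<s\le t}G(t,s)\big(\bar\omega\eta_{s,*}+\eta_s(F)\big).
\end{equation}
The summands are martingale differences in reversed time $s$.

By orthogonality, $\sum_{t\ge0}\E G(t,0)^2=1/(1-q)$. Hence $\M(v,a)$ converges in
$L^2$, as $v\to-\infty$, to a stationary process satisfying \eqref{model}. This
process is the stationary solution driven by its own $\zeta_t$, because the mean
square difference $D$ of the two satisfies $D\le qD$. We always use this realization.
Given $\F_v$, its future is $\M(v,f_v)$, where
\[
f_v(z):=a+\sum_{s\le v}b(z-s)r_s .
\]
This function is defined on $\Z$ and is analytic for ${\rm Re}\,z>v$. The same holds
for a process $\M(v_0,F)$, with $F$ in place of $a$ and the sum restricted to $s>v_0$
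(analyticity then refers to $f_v-F$).

\begin{prop}\label{index}
The index $\kappa$ depends only on $(\gamma,d,c)$. It lies in $(2,\infty)$ and tends
to $\infty$ as $c\to0$.

\noindent(i) If $2\le p<\kappa$, then $\|G(t,0)\|_p\le C(t+1)^{d-1}$.

\noindent(ii) If $p>\kappa$, there is $C_0$ such that, for all large $R$ and all $u$,
\[
\P\Big(\max_{u<t\le u+C_0\log R}\sigma_t\ge R\,\Big|\,\F_u\Big)\ge R^{-p}
\quad\mbox{a.s.}
\]
\end{prop}

Let $\Pi(v,F)$, $v\le0$, be the law of $(r_1,\dots,r_n)$ under $\M(v,F)$.

\begin{prop}\label{comp}
Let $2\le p<\kappa$, and let $r,r'$ be the processes $\M(v,F),\M(v,F')$ built from the
same $\eta$. Then $|\sigma_t-\sigma'_t|\le[V-V']_t$ and
\begin{align}
\|\sigma_t\|_p^2&\le C+C\sum_{v<s\le t}(t-s+1)^{2d-2}[F]_s^2,\label{one}\\
\|r_t-r_t'\|_p^2+\|[V-V']_t\|_p^2&\le C\sum_{v<s\le t}(t-s+1)^{2d-2}[F-F']_s^2,
\label{two}\\
\|\Pi(v,F)-\Pi(v,F')\|^2&\le C\sum_{v<t\le n}[F-F']_t^2.\label{tv}
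\end{align}
\end{prop}

\section{Estimators}

The finite-past QMLEs of \cite{GSS} use
\[
\widetilde\sigma_t^2(\theta):=\sum_{\ell=0}^{t-1}\gamma^\ell
\Big\{\omega^2+\Big(a+c\sum_{j=1}^{t-\ell-1}j^{d-1}r_{t-\ell-j}\Big)^2\Big\},\qquad
\widetilde l_t(\theta):=\frac{r_t^2}{\widetilde\sigma_t^2(\theta)}
+\log\widetilde\sigma_t^2(\theta).
\]
For $0<\beta\le1$, the estimator $\widetilde\theta_n^{(\beta)}$ minimizes over
$\Theta$ the average $\widetilde L_n^{(\beta)}$ of $\widetilde l_t$ over
$n-\lfloor n^\beta\rfloor<t\le n$. The case $\beta=1$ is the full QMLE, and $\beta<1$
is the truncated one.

Our estimator first fits the curve $f_0$ and then extrapolates it to infinity. Fix a
small $\eps>0$. Let $n_1:=\lfloor n^{1-\eps}\rfloor$, $I:=(n-n_1,n]\cap\Z$ and
$k_0:=\lceil4/\eps\rceil$. Consider all $\psi=(\gamma',\omega',d',c',Q)$ such that
$\gamma',\omega',d',c'$ lie in their intervals,
$Q(z)=\sum_{0\le i<k_0}q_i(z/n-1)^i$ with $|q_i|\le n$, and all $k_0+4$ coordinates
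lie in $n^{-7}\Z$. This grid has polynomially many points. For $n-2n_1<t\le n$ put
\[
V_t^\psi:=Q(t)+c'\sum_{s=1}^{t-1}(t-s)^{d'-1}r_s,\qquad
\sigma_t^2(\psi):=\omega'^2+(V_t^\psi)^2+\gamma'\sigma_{t-1}^2(\psi),
\]
starting from $\sigma^2_{n-2n_1}(\psi):=0$. Let
$\check\psi=(\check\gamma,\check\omega,\check d,\check c,\check Q)$ minimize
$\sum_{t\in I}\{r_t^2/\sigma_t^2(\psi)+\log\sigma_t^2(\psi)\}$ over the grid. Define
$\check\theta_n:=(\check\gamma,\check\omega,\check a,\check d,\check c)$, where
\begin{equation}\label{est}
\check a:=\check Q(n)-\frac{2-\check d}{1-\check d}\,
\frac{\check Q'(n)^2}{\check Q''(n)}\,
{\bf 1}\big\{n|\check Q'(n)|>n^{(2\check d-1)/4},\ \check Q''(n)\ne0\big\}.
\end{equation}
The correction is an extrapolation of Aitken's type. It returns $a$ exactly for any
curve $a+S(z+m)^{d-1}$ with $S\neq0$. The grid search is a theoretical device, and we
make no claim about finite-sample performance.

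\section{Main results}

Below, $\kappa,\lambda,\rho$ are the quantities \eqref{exps} at the true parameter.
Note that $\rho=\lambda(1+h/2)>\lambda>0$.

\begin{theorem}\label{lower}
Let $\theta\ne\theta'\in\Theta$ differ only in $a$. Then
\[
\inf_A\big\{\P_\theta(A)+\P_{\theta'}(A^c)\big\}\ge n^{-\rho-o(1)},
\]
where the infimum is over all Borel sets $A\subset\R^n$.
\end{theorem}

\begin{theorem}\label{upper}
Fix $(\gamma,\omega,d,c)$, $\delta>0$ and $0<\eps<\min(d,h)/10$. Put
$\rho_*:=\min(\rho,\lambda+\kappa/2-1)$. For all large $n$,
\[
\sup_{a\in[a_1,a_2]}\P_\theta(|\check\theta_n-\theta|>\delta)
\le n^{-\rho_*+5\kappa\eps}.
\]
If $\kappa\ge3$, in particular if $\E|r_0|^3<\infty$, then $\rho_*=\rho$.
\end{theorem}

Applying Theorem~\ref{lower} to $a_1,a_2$ and letting $\eps\to0$ in
Theorem~\ref{upper} gives the exact exponent.

\begin{cor}
Fix $(\gamma,\omega,d,c)$ with $\kappa\ge3$, and let $0<\delta<(a_2-a_1)/2$. Then,
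with the infimum over all estimators,
\[
\lim_{n\to\infty}\frac1{\log n}\log\,\inf_{\widehat\theta_n}\sup_{a\in[a_1,a_2]}
\P_\theta(|\widehat\theta_n-\theta|>\delta)=-\frac{(5-2d)(\kappa(1-d)-1)}4 .
\]
\end{cor}

\begin{theorem}\label{qmle}
Let $\theta$ be an interior point of $\Theta$ with $\kappa>3$, and let
$0<\delta<\max(a-a_1,a_2-a)$. For every $0<\beta\le1$,
\[
\P_\theta(|\widetilde\theta_n^{(\beta)}-\theta|>\delta)\ge n^{-\lambda-o(1)}.
\]
\end{theorem}

So, for $\kappa\ge3$, confidence $1-\alpha$ costs $\alpha^{-1/\rho+o(1)}$
observations, instead of a multiple of $\log(1/\alpha)$. By Theorem~\ref{qmle}, the
moments of order greater than $2\lambda/\beta$ diverge in the central limit theorem of
\cite[Thm.~4.2]{GSS}. For $2<\kappa<3$ our bounds match only when
$\kappa-2\ge\lambda h$. In the remaining cases we do not determine the exponent.

\medskip
Theorems \ref{lower} and \ref{qmle} rest on two lemmas. If $e$ is a function on $\Z$
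which is given on $|z|\le N/2$ by an analytic function, real on the real axis, put
\[
|e|_N:=\sup_{|z|\le N/2}|e(z)|+\Big(\frac1N\sum_{-N<t\le n}[e]_t^2\Big)^{1/2}.
\]

\begin{lem}\label{hide}
Let $0<\eps<1$. For large $n$ and $n^{1+\eps}\le N\le n^2$,
\[
\|\Pi(-N,F)-\Pi(-N,F')\|\le C_\eps\, n^{(1+\eps)h}\,|F-F'|_N .
\]
\end{lem}

\begin{lem}\label{burst}
Let $0<\eps<1/4$, $\alpha>1+2\eps$, $L_0>0$, $N=\lfloor n^{1+2\eps}\rfloor$ and
$m=\lfloor n^\alpha\rfloor$. Put $F_{a,L,x}(t):=a+L(1+t/x)^{d-1}$ for $t\ge-2N$, and
$F_{a,L,x}(t):=a$ otherwise. Uniformly in Borel sets $A$ and in probability densities
$\varphi\le L_0/m$ on $[-L_0,L_0]\times[m,3m]$,
\[
\P_\theta(A)\ge m^{-\lambda-o(1)}
\Big(\iint\Pi(-N,F_{a,L,x})(A)\,\varphi(L,x)\,dL\,dx-o(1)\Big).
\]
\end{lem}

Theorem~\ref{upper} rests on three further lemmas. They concern the process
$\M(v_0,a)$ with $-n^K\le v_0<0$, where $K$ is fixed. Sums and maxima run over
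$s>v_0$. All statements are uniform in $a$, $v_0$ and the time indices.

An event is {\it negligible} if its probability is $O(n^{-D})$ for every $D$. We write
$X\prec X'$ if $\{|X|>n^\iota X'\}$ is negligible for every $\iota>0$. For numbers,
$x\lesssim x'$ means $x\le n^{o(1)}x'$. For $s,v\le n$ put
\[
\tau:=n^{-h/2},\quad m_s:=2n-s,\quad y_s:=m_s^{d-1}\sigma_s,\quad
Y_v:=\max_{s\le v}y_s,\quad \En_v:=\sum_{s\le v}y_s^2,
\]
and $T_y:=\min\{s:y_s>y\}$. With $\mu_s:=1-s/n$, let
$A_i:=\sum_{s\le0}\mu_s^{-i}b(n-s)r_s$, so that
\begin{equation}\label{jets}
f_0(n)=a+A_0,\qquad nf_0'(n)=(d-1)A_1,\qquad n^2f_0''(n)=(d-1)(d-2)A_2 .
\end{equation}
The departure from a single impulse at time $t\le0$ is measured by
\[
W_t:=|A_1-A_0/\mu_t|+|A_2-A_0/\mu_t^2|+\tau^2Y_n .
\]

\begin{lem}\label{energy}
$\En_v^{1/2}\prec\tau^2+Y_v$ for $v\le n$.
\end{lem}

\begin{lem}\label{key}
Let $\eps>0$. For $t\le0$, $\tau^2\le y\le n$ and $n^\eps\tau^2\le z\le1$,
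\[
\P(T_y=t,\ W_t>z)\lesssim
m_t^{-\lambda-1}z^{-\kappa}\big(n^{-\lambda}y^{-\kappa}+\tau^{2\kappa}\big).
\]
\end{lem}

\begin{lem}\label{fit}
Let $\eps$ be as in Theorem~\ref{upper} and $\nu:=n^{\eps-1/2}$. Outside a negligible
event, $Y_n\le1/\tau$ implies
$|\check\gamma-\gamma|+|\check d-d|+|\check c-c|\le C\nu$,
$|\check\omega-\omega|\le n^{-\eps}$ and
\[
n^i|\check Q^{(i)}(n)-f_0^{(i)}(n)|\le\tau^2(1+Y_n),\qquad i=0,1,2.
\]
\end{lem}

\section{Proofs}

\pf{Proposition \ref{index}} Let $g_p(t):=\|G(t,0)\|_p$ and
$\mathcal P:=\{p\ge2:\sum_tg_p(t)^2<\infty\}$. This is an interval containing $2$.
Write $\kappa_0:=\sup\mathcal P$. We prove the claims for $\kappa_0$ and show that
$\kappa_0=\kappa$.

Fix $T\ge1$ and split each path at its first point $v\ge T$. For $t\ge T$ this gives
\[
G(t,0)=\sum_{v=T}^tG(t,v)\eta_v(F),\qquad F:=\sum_{0\le s<T}G(s,0)b(\cdot-s).
\]
Apply \eqref{rio} backwards in $v$ and forwards in $s$. (Rio's inequality allows a
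noncentered first term.) We get
\[
g_p(t)^2\le\sum_{v=T}^t\pi_v\,g_p(t-v)^2,\qquad
\pi_v:=(p-1)^2\|\zeta_0\|_p^2\sum_{0\le s<T}[b]_{v-s}^2g_p(s)^2 .
\]
Let $\phi_p(T):=\sum_{v\ge T}\pi_v$. If $\phi_p(T)<1$, then $g_p(t)^2=O(t^{2d-2})$.
Indeed, a nonnegative sequence of total mass less than $1$ which is $O(v^{2d-2})$ has
a renewal sequence of the same order \cite[Lemma 7]{GS}. Conversely, $p\in\mathcal P$
implies $\phi_p(T)\to0$ as $T\to\infty$, by dominated convergence.

This proves (i) on $\mathcal P$, and then $\E|r_0|^p<\infty$ there by \eqref{green}.
Since $\phi_p(T)$ is continuous in $p$, we have $\mathcal P=[2,\kappa_0)$ with
$\kappa_0>2$. The choice $T=1$ shows that $\kappa_0\to\infty$ as $c\to0$.

For $t\geq 2$, the conditional standard deviation of $G(t,0)$ is at least
$|cG(t-1,0)+X|$, where $X$ is $\F_{t-2}$-measurable. By conditional symmetry,
$g_p(t)\ge c\|\zeta_0\|_p\,g_p(t-1)$. As $\|\zeta_0\|_p\to\infty$, we get
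$\kappa_0<\infty$.

Let $\kappa_0<p_1<p_2<p$. Suppose that $g_{p_1}$ is bounded. Interpolating between
$p_1$ and an exponent just below $\kappa_0$ then gives $g_{\kappa_0}(t)=O(t^{-w})$
with $w>1/2$. This contradicts $\kappa_0\notin\mathcal P$. So $g_{p_1}$ is unbounded,
and therefore there are $T\ge1$ and $x>1$ with $\P(|G(T,0)|\ge x)\ge2x^{-p_2}$.

Put $t_i:=u+1+iT$. Multiply $\eta_{t_0,*}$ and the vectors
$\eta_{t_1},\dots,\eta_{t_{k-1}}$ by $k$ arbitrary signs. This preserves the
conditional law given $\F_u$. By \eqref{green}, $r_{t_k}$ is affine in each sign, and
the coefficient of the product of all signs is
$\bar\omega\eta_{t_0,*}\prod_{i<k}G(t_{i+1},t_i)$. This coefficient is a signed
average of the $2^k$ values of $r_{t_k}$, so one of these values is at least as large
in modulus. Its factors are independent, whence
\[
\P(|r_{t_k}|\ge\bar\omega x^k\,|\,\F_u)\ge2^{-k}\,\P(|\zeta_0|\ge1)(2x^{-p_2})^k
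\ge0.3\,x^{-kp_2}.
\]
Thus $\E|r_0|^p=\infty$, and $\kappa=\kappa_0$. For (ii), take the least $k$ with
$\bar\omega x^k\ge R\log R$ and subtract $\P(|\zeta_{t_k}|>\log R)$. \done

\pf{Proposition \ref{comp}} The first claim is the triangle inequality. Given
$\F_{t-1}$, the difference $r_t-r'_t$ is $N(0,[V-V']_t^2)$. So \eqref{one} and
\eqref{two} follow from \eqref{rio}, \eqref{green} and Proposition~\ref{index}(i).
Evaluated on one and the same path, the two volatilities differ by at most $[F-F']_t$.
The Kullback--Leibler divergence between $N(0,\sigma^2)$ and $N(0,\sigma'^2)$ is at
most $2(\sigma-\sigma')^2/\bar\omega^2$ when $\sigma,\sigma'\ge\bar\omega$. The chain
rule and Pinsker's inequality give \eqref{tv}. \done

\medskip
We shall use the following consequence of Cauchy's formula. For a random analytic
function $e$,
\begin{equation}\label{cauchy}
\E\sup_{|z-z_0|\le w/2}|e(z)|^2\le C\sup_{|z-z_0|=3w/4}\E|e(z)|^2 .
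\end{equation}

\pf{Lemma \ref{hide}} Let $J:=\lceil1/h\rceil$, $\iota:=\eps/(2J+2)$ and
$k:=\lceil1/\iota\rceil$. Choose integers
\[
N=N_0>M_1>N_1>\dots>M_J>N_J>n
\]
with $M_1\le n^{1+\eps}$ and all consecutive ratios at least $n^\iota$. We describe
the step from $N$ to $N':=N_1$. Write $M:=M_1$, $e:=F-F'$ and $\Delta:=|e|_N$.

There are numbers $x_s$, supported on $-2M<s\le-M$ and satisfying
$|x_s|\le C\Delta M^{-d}$, such that $H(z):=\sum_sx_sb(z-s)$ has
$H^{(i)}(0)=e^{(i)}(0)$ for $0\le i<k$. Indeed, these equations read
\[
c(d-1)\cdots(d-i)\,\frac1M\sum_sM^dx_s(|s|/M)^{d-1-i}=M^ie^{(i)}(0).
\]
The right-hand sides are $O(\Delta)$. The normalized Gram matrix of the $k$ vectors
$(|s|/M)^{d-1-i}$ converges to that of $k$ linearly independent functions on $[1,2]$.
So a solution of the required size exists in their span. We have $|H|\le C\Delta$ on
$\Z$ and on $|z|\le M/2$.

If $r$ follows $\M(-N,F'+H)$, then $r_t+x_t$ is conditionally $N(x_t,\sigma_t^2)$.
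Here $\sigma_t$ is the volatility that $\M(-N,F')$ assigns to the path $r+x$. Since
$x$ vanishes on $[1,n]$, Pinsker's inequality gives
\begin{equation}\label{drift}
\|\Pi(-N,F'+H)-\Pi(-N,F')\|\le C\Big(\sum_sx_s^2\Big)^{1/2}\le C\Delta M^h .
\end{equation}

Put $\bar e:=e-H$. By Schwarz's lemma, $|\bar e|\le C\Delta(N'/M)^k\le C\Delta/n$ on
$|z|\le2N'$. Also $\sum_{-N<t\le n}[\bar e]_t^2\le CN\Delta^2$. It follows that
$[\bar e]_t\le C\Delta$ on $[-N/4,n]$ and $[\bar e]_t\le C\Delta/n$ on $[-N',n]$.

Run $\M(-N,F)$ and $\M(-N,F'+H)$ with the same noise, and let $\xi_s$ be their
difference. By \eqref{two}, $\sum_{s\le0}\E\xi_s^2\le CN\Delta^2$, and
$\E\xi_s^2\le C\Delta^2$ on $[-N/8,0]$. At time $-N'$ their curves $f_{-N'}$ differ by
\[
e_1=\bar e+X,\qquad X:=\sum_{-N<s\le-N'}\xi_sb(\cdot-s).
\]
The $\xi_s$ are orthogonal. Hence $\E|X(z)|^2\le C\Delta^2N'^{-2h}$ for
$|z|=3N'/4$, and $\E[X]_t^2\le C\Delta^2(t+N')^{-2h}$ for $-N'<t\le n$. Using
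\eqref{cauchy} and $2h<1$, we obtain $\E|e_1|_{N'}\le C\Delta n^{-h}$.

By \eqref{drift} and convexity, the distance in the lemma is at most $C\Delta M^h$
plus the expected distance between two laws $\Pi(-N',\cdot)$ whose curves differ by
$e_1$. Perform this step $J$ times, each time conditionally on the past, and finish
with \eqref{tv}. The total is at most
$C\Delta(M_1^h+N_J^{1/2}n^{-Jh})\le C\Delta n^{(1+\eps)h}$. \done

\pf{Lemma \ref{burst}} Fix $p>\kappa$. Let $R:=m^{1-d}$,
$J:=\lceil C_0\log R\rceil$, $k:=\lceil3\log_2\log n\rceil$ and
$T:=\min\{t>-4m:\sigma_t\ge R\}$.

{\it Step 1: starting a burst.} For an integer $u\in[-3m,-m]$ let
$\mathcal G_u\in\F_u$ be the event that $T>u$,
\[
|f_u(v)-a|\le R(v-u)^{d-1}\ \ (u<v\le n),\qquad\mbox{and}\qquad
\sup_{|z|\le2N}|f_u(z)-a|\le N^{-h}.
\]
By \eqref{cauchy}, $\E\sup_{|z-u-j|\le j/2}|f_u(z)-a|^2\le Cj^{-2h}$. Use this for
dyadic $j\le8m$ and for $j=|u|$. Together with $\P(T\le u)\le Cm/R^2$, it gives
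$\P(\mathcal G_u^c)\le Cm/R^2+C(N/m)^{2h}\to0$. On $\mathcal G_u$ we have
$[f_u]_v\le CR(v-u)^{d-1}$ for $u<v\le n$.

Let $B_u\subset\mathcal G_u$ be the event on which, in addition, $T\le u+J$,
$|\zeta_s|\le\log n$ for $u<s<T$, and
\[
\zeta_s\,{\rm sgn}f_{s-1}(s+1)\in[2/c,3/c]\qquad\mbox{for }T\le s<t:=T+k,
\]
where ${\rm sgn}\,0:=1$. Since $\{T=s\}\in\F_{s-1}$, Proposition~\ref{index}(ii) gives
$\P(B_u)\ge R^{-p}n^{-o(1)}$. Each outcome lies in at most $J$ of the events $B_u$.

On $B_u$ we have $\sigma_{s+1}\ge|f_{s-1}(s+1)+cr_s|\ge c|r_s|\ge2\sigma_s$ for
$T\le s<t$. We also have $\sigma_s\le C(R+\sum_{u<i<s}|r_i|)$ for $u<s\le t$.
Consequently
\begin{equation}\label{size}
R\log^3n\le\sigma_t\le Rn^{o(1)},\qquad \sum_{u<s<t}|r_s|\le C\sigma_t .
\end{equation}
Fix the value of $t$ and condition on $\F_{t-1}$, inside $B_u$. Denote this
conditional expectation by $\E'$. By \eqref{size},
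$[f_{t-1}]_v\le C\sigma_t(v-t+1)^{d-1}$ for $t\le v\le n$. So \eqref{one} yields
\begin{equation}\label{relax}
\E'r_v^2\le C\sigma_t^2(v-t+1)^{2d-2},\qquad t\le v\le n.
\end{equation}

{\it Step 2: its size.} Put $S:=\sum_{u<s\le-N}r_s$ and $L:=Sb(|u|)$. By linearity,
$S=S_0+\Gamma r_t$ with $\Gamma:=\sum_{t\le s\le-N}G(s,t)$. The pair $(S_0,\Gamma)$ is
conditionally independent of $r_t\sim N(0,\sigma_t^2)$. We have $\E'\Gamma=1$,
$\E'\Gamma^2\le C$ and $\E'S_0^2\le\E'S^2\le C\sigma_t^2$. By the Paley--Zygmund and
Markov inequalities, the event $\{1/2\le|\Gamma|\le C,\ |S_0|\le C\sigma_t\}$ has
conditional probability at least $1/C$, for $C$ large. Hence the conditional law of
$S$ dominates $(C\sigma_t)^{-1}$ times Lebesgue measure on $[-\sigma_t,\sigma_t]$. By
\eqref{size}, that of $L$ dominates $n^{-o(1)}$ times Lebesgue measure on
$[-L_0,L_0]$.

{\it Step 3: its trace.} Let $|u|\le x\le|u|+1$ and $e:=f_{-N}-F_{a,L,x}$. For complex
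$|z|\le3N/4$ and for integer $z\in[-2N,n]$,
\[
e(z)=f_u(z)-a+\sum_{u<s\le-N}\big(b(z-s)-b(z-u)\big)r_s+O(|L|/m).
\]
For $s\le u/2$ the coefficient of $r_s$ is $O((s-u)m^{d-2})$. So the terms $s<t$
contribute at most $n^{o(1)}/m$, by \eqref{size}. The terms $t\le s\le u/2$ have total
variance at most $n^{o(1)}m^{-2h}$, by \eqref{relax}. For $s>u/2$ we have
$\E'r_s^2\le n^{o(1)}$. Thus
\[
\E'|e(z)|^2\le n^{o(1)}\big(1+({\rm Re}\,z+N)_+\big)^{-2h}.
\]
The values of $e$ to the left of $-2N$ contribute at most
$\gamma^N(\sigma_{-2N-1}+C)^2$ to $[e]_v^2$ for $v>-N$. By \eqref{cauchy},
$\E'|e|_N\le n^{o(1)}N^{-h}$. Lemma~\ref{hide} now gives
$\E'\|\Pi(-N,f_{-N})-\Pi(-N,F_{a,L,x})\|\le n^{-\eps h+o(1)}$.

Steps 2 and 3 show that
\[
\P\big((r_1,\dots,r_n)\in A\,|\,B_u\big)\ge
n^{-o(1)}\int_{|u|}^{|u|+1}\!\!\int_{-L_0}^{L_0}\Pi(-N,F_{a,L,x})(A)\,dL\,dx
-n^{-\eps h+o(1)}.
\]
Sum over $u$ and multiply by $J^{-1}\min_u\P(B_u)$. Since $\varphi\le L_0/m$, we
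obtain the claim with $mR^{-p}=m^{1-p(1-d)}$ in place of $m^{-\lambda}$. Finally let
$p\downarrow\kappa$. \done

\pf{Theorem \ref{lower}} Let $a'=a+D$ with $D>0$. Use Lemma~\ref{burst} with
$\alpha=1+h/2+3\eps$. Let $\varphi$ be uniform on $[2D,3D]\times[2m,3m]$, and let
$\varphi'$ be its image under
\[
(L,x)\mapsto(L',x'):=\big(L-D,\ x(L-D)/L\big).
\]
The Jacobian lies in $[1/2,2/3]$ and $x'\in[m,2m]$, so both densities are admissible
for a large $L_0$. The curves $F_{a,L,x}$ and $F_{a',L',x'}$ have the same value and
derivative at $0$. Hence
\[
|F_{a,L,x}-F_{a',L',x'}|_N\le C(N/m)^2\le Cn^{-h-2\eps}.
\]
By Lemma~\ref{hide}, the two mixtures of laws $\Pi$ are at distance $o(1)$.
Lemma~\ref{burst}, applied to $(\theta,A,\varphi)$ and $(\theta',A^c,\varphi')$, gives
$\P_\theta(A)+\P_{\theta'}(A^c)\ge m^{-\lambda-o(1)}$. Let $\eps\to0$. \done

\pf{Theorem \ref{qmle}} Choose a nondegenerate compact interval of values $L$ with
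$|L|>\delta$ and $a+L\in(a_1,a_2)$. Use Lemma~\ref{burst} with $\alpha=1+3\eps$ and
$\varphi$ uniform on the product of this interval and $[m,3m]$. As $\eps$ is
arbitrary, dominated convergence reduces the theorem to the following claim. For fixed
$L$, under $\Pi(-N,F_{a,L,x})$ the estimator converges in probability to
$\theta_L:=(\gamma,\omega,a+L,d,c)$, uniformly in $x$.

Build $r$ from $\M(-N,F_{a,L,x})$, and the stationary process $r'$ with parameter
$\theta_L$, from the same noise. Primes refer to $r'$. For $-N<s\le n$,
\[
\E[F_{a,L,x}-f'_{-N}]_s^2\le C(N/m)^2+C(s+N)^{-2h}.
\]
So $\max_{1\le t\le n}\E(r_t-r'_t)^2\to0$ by \eqref{two}. Put
$\Delta_t:=\sup_\Theta|\widetilde\sigma_t-\widetilde\sigma_t'|$. Use the inequality
$\sup g^2\le C\int(g^2+(\partial_dg)^2)$ in the variable $d$, and the orthogonality of
the $r_s-r'_s$. This gives $\max_t\E\Delta_t^2\to0$. Since
\[
\sup_\Theta|\widetilde l_t-\widetilde l_t'|\le
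C\big(|r_t^2-r_t'^2|+r_t'^2\min(1,\Delta_t)+\Delta_t\big),
\]
the two contrasts $\widetilde L_n^{(\beta)}$ are uniformly close in $L^1$.

We have $\E|r_0'|^3<\infty$ because $\kappa>3$. By stationarity and
\cite[Lemmas 4.1, 4.2, 4.4(i)]{GSS}, the contrast of $r'$ converges uniformly in
probability to a continuous function whose only minimizer is $\theta_L$. The claim
follows. \done

\medskip
We turn to the upper bound. Let $\xi_s=\zeta_s$ or $\xi_s=\zeta_s^2-1$, and let $H_s$
be predictable with $\{\sum H_s^2>e^n\}$ negligible. Then
\begin{equation}\label{self}
\sum_sH_s\xi_s\prec\Big(e^{-n}+\sum_sH_s^2\Big)^{1/2}.
\end{equation}
To see this, stop the martingale just before $\sum H_s^2$ exceeds $w$. By the
Burkholder--Rosenthal inequality \cite{Bur}, its $L^p$ norm is at most $C_p\sqrt w$
for every $p$. Now take a union over the $O(n)$ dyadic $w\in[e^{-n},2e^n]$. In our
applications the condition on $H$ follows from Markov's inequality, and the term
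$e^{-n}$ is absorbed by the other terms.

\pf{Lemma \ref{energy}} We have $\sigma_t^2\le C+q^{-1/2}[V-a]_t^2$ and
$\sum_{t\le n}m_t^{2d-2}\le C\tau^4$. Hence
\[
\En_v\le C\tau^4+q^{-1/2}\sum_{s,u<v}K_{su}\,y_s\zeta_s\,y_u\zeta_u,
\]
where
\[
K_{su}:=(m_sm_u)^{1-d}\sum_{t\le v}m_t^{2d-2}
\sum_{\ell\ge0}\gamma^\ell b(t-\ell-s)b(t-\ell-u).
\]
For $1\le T\le n$,
\[
\sum_{T\le j\le n-s}[b]_j^2\,(m_s/m_{s+j})^{2-2d}\le CT^{-2h}.
\]
Indeed, for $j\le m_s/2$ the ratio is bounded, and for $j>m_s/2$ the summand is at
most $Cm_{s+j}^{2d-2}$. Taking $T=\sqrt n$ gives $K_{ss}\le q+o(1)$. The
Cauchy--Schwarz inequality gives $K_{su}\le C\min(|s-u|,n)^{-h}$ for $s\ne u$.

Let $Z_s:=\sum_{u<s}K_{su}y_u\zeta_u$. Three applications of \eqref{self} give, for
$1\le T\le n$,
\begin{gather*}
\sum_{s<v}K_{ss}y_s^2(\zeta_s^2-1)\prec Y_v\En_v^{1/2},\qquad
Z_s\prec T^{1/2}Y_v+T^{-h}\En_v^{1/2},\\
\sum_{s<v}Z_sy_s\zeta_s\prec T^{1/2}Y_v\En_v^{1/2}+T^{-h}\En_v .
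\end{gather*}
Take $T=n^\iota$. Outside a negligible event,
$\En_v\le C\tau^4+(q^{1/2}+o(1))\En_v+n^\iota Y_v\En_v^{1/2}$. Since $q<1$ and $\iota$
is arbitrary, the lemma follows. \done

\medskip
All thresholds below lie between fixed powers of $n$. So a Markov bound valid for
every $p<\kappa$ holds with $p=\kappa$ in the sense of $\lesssim$. In particular,
\begin{equation}\label{F0}
\P(y_t>y)\lesssim m_t^{-\lambda-1}y^{-\kappa},\qquad
\P(Y_n>y)\lesssim n^{-\lambda}y^{-\kappa}.
\end{equation}
Let $c_s$ be bounded and nonrandom, and let $n^\iota\tau^2\le z\le1$ with $\iota>0$
fixed. By \eqref{self}, Lemma~\ref{energy} and \eqref{F0},
\begin{equation}\label{F1}
\P\Big(\Big|\sum_{s\le n}c_sm_s^{d-1}r_s\Big|>z\Big)\lesssim n^{-\lambda}z^{-\kappa}.
\end{equation}
Next, $m_u/(s-u)$ increases in $u<s$. Hence, for $v<s\le n$,
\begin{equation}\label{F2}
[f_v-a]_s\prec\Big(\sum_{u\le v}(s-u)^{2d-2}\sigma_u^2\Big)^{1/2}
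\prec(\tau^2+Y_v)\Big(\frac{m_v}{s-v}\Big)^{1-d}.
\end{equation}
The exceptional events in \eqref{F2} belong to $\F_v$, so they can be discarded before
conditioning on $\F_v$.

\pf{Lemma \ref{key}} For $i=1,2$ we can write
\[
A_i-A_0/\mu_t^i=\sum_{s\le0}c_sm_s^{d-1}r_s,\qquad |c_s|\le C\min(1,|s-t|/m_t),
\]
with nonrandom $c_s$. Split these two sums, and the maximum $Y_n$, into the parts
$s\ge t$ and $s<t$. If $W_t>z$, one of the six resulting terms exceeds $z/6$.

{\it The parts $s\ge t$.} Condition on $\F_{t-1}$, on the event $\{T_y=t\}$, where
$Y_{t-1}\le y$. Let $r'$ be $\M(t-1,a)$, built from the same noise. It is independent
of $\F_{t-1}$. By \eqref{F0} and \eqref{F1}, its contributions exceed $z/12$ with
probability $\lesssim n^{-\lambda}z^{-\kappa}$.

Let $2\le p<\kappa$ and $j:=s-t+1$. By \eqref{two} and \eqref{F2}, the conditional
$L^p$ norms of $r_s-r_s'$ and $\sigma_s-\sigma'_s$ are $\prec y(m_t/j)^{1-d}$. Since
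$|c_s|(m_t/j)^{1-d}\le C$, the norm of $\sum_{s\ge t}c_sm_s^{d-1}(r_s-r_s')$ is
$\prec y\tau^2$, by \eqref{rio}. Since $m_t/(jm_s)\le1/j+1/m_s$ and $p(1-d)>1$, summing
$p$th moments shows that the norm of $\max_sm_s^{d-1}|\sigma_s-\sigma_s'|$ is
$\prec y$. Altogether the conditional probability is
$\lesssim n^{-\lambda}z^{-\kappa}+(y\tau^2/z)^\kappa$. Multiplying by
$\P(T_y=t)\lesssim m_t^{-\lambda-1}y^{-\kappa}$ gives the required bound.

{\it The parts $s<t$.} The term $\tau^2Y_{t-1}$ can exceed $z/6$ only if
$y\tau^2>z/6$. In that case the lemma already follows from \eqref{F0}.

Split each sum into $O(\log n)$ blocks $Z_j$, $j=1,2,4,\ldots\le m_t$. Block $Z_j$
contains the terms with $j\le t-s<2j$, and the last block also contains all earlier
terms. It is $\F_{t-j}$-measurable, and $\|Z_j\|_p\le C\tau^2j/m_t$. By \eqref{F1} and
Markov's inequality,
\[
\P(|Z_j|>z/\log^2n)\lesssim
z^{-\kappa}\min\{n^{-\lambda},\ (\tau^2j/m_t)^\kappa\}.
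\]
On $\{T_y>t-j\}$, the $L^p$ norm of $\sigma_t$ given $\F_{t-j}$ is
$\prec1+y(m_t/j)^{1-d}$, by \eqref{one} and \eqref{F2}. Hence
\[
\P(T_y=t\,|\,\F_{t-j})\prec m_t^{-\lambda-1}y^{-\kappa}+j^{-\lambda-1}.
\]
Multiply the last two displays, pairing first terms and second terms. Since
$\kappa>\lambda+1$, we have $j^{-\lambda-1}(j/m_t)^\kappa\le m_t^{-\lambda-1}$. This
gives the required bound again. \done

\pf{Lemma \ref{fit}} We work on $\{Y_n\le1/\tau\}$ and discard negligible events as
they appear. Thus $\sigma_s\le n^{3/2}$ and $|\zeta_s|\le\log n$ for $1\le s\le n$,
and $\En_n\le n$.

Let $Q_0$ be the Taylor polynomial of $f_0$ at $n$, of degree $k_0-1$. By
\eqref{self}, its coefficients $q_i$ are $\prec1+\En_n^{1/2}$. Likewise
$f_0(t)-Q_0(t)\prec n^{-k_0\eps}\En_n^{1/2}$, so $|f_0(t)-Q_0(t)|\le n^{-3}$ for
$n-2n_1<t\le n$. Rounding $(\gamma,\omega,d,c,Q_0)$ therefore gives a grid point
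$\psi_0$ with $|\sigma_t(\psi_0)-\sigma_t|\le n^{-2}$ on $I$.

Write $D_t(\psi):=\sigma_t^2(\psi)-\sigma_t^2=\sum_{i+j\le2}D_t^{ij}r_{t-1}^ir_{t-2}^j$.
The coefficients $D_t^{ij}$ are $\F_{t-3}$-measurable for fixed $\psi$. Put
$\Lambda_t^2:=\sum_{s\le t}(t-s+1)^{2d-2}\sigma_s^2$, so that $\Lambda_t\ge\sigma_t$.
We claim that each of the following holds for at least $99\%$ of the $t\in I$, at
$\psi=\check\psi$:
\begin{align*}
&{\rm(a)}\ \ |D_t|\le\nu\sigma_t^2, &&{\rm(b)}\ \ \sigma_t\le C\sigma_{t-2},\\
&{\rm(c)}\ \ \max_{i,j}|D_t^{ij}|\sigma_{t-2}^{i+j}\le C|D_t|,
&&{\rm(d)}\ \ \Lambda_t\le n^{3\eps}(1+Y_n).
\end{align*}

(a) Let $\ell(\psi)$ be the sum over $I$ of the log-likelihood ratios of
$N(0,\sigma_t^2(\psi))$ to $N(0,\sigma_t^2)$ at $r_t$. Then
$\ell(\check\psi)\ge\ell(\psi_0)\ge-1$. Put
\[
\mathcal H(\psi):=\frac12\sum_{t\in I}
\log\frac{\sigma_t^2+\sigma_t^2(\psi)}{2\sigma_t\sigma_t(\psi)}.
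\]
Successive conditioning gives $\E\exp(\ell(\psi)/2+\mathcal H(\psi))=1$. A union bound
over the grid yields $\mathcal H(\check\psi)\le1+\log^2n$. So (a) fails at most
$C\nu^{-2}\log^2n=o(n_1)$ times.

(b) The numbers $\log(\sigma_t/(\gamma\sigma_{t-2}))$ are nonnegative, and their sum
over $I$ is at most $n_1\log(1/\gamma)+C\log n$.

(c) By compactness, there is $C$ such that every polynomial $P$ of degree at most two
has all its coefficients bounded by $C|P(\zeta_0)|$ with probability at least $0.999$.
Apply this to $D_t$ as a polynomial in $\zeta_{t-1}$. Then apply it to the three
polynomials $\sum_jD_t^{ij}(\sigma_{t-2}\zeta_{t-2})^j$, and use
$\sigma_{t-1}\ge\sqrt\gamma\,\sigma_{t-2}$. For fixed $\psi$, (c) thus fails with
probability at most $0.004$ given $\F_{t-3}$. Azuma's inequality, for even and odd $t$
separately, and a union bound over the grid give the claim.

(d) Cut $I$ into $\lfloor n^\eps\rfloor$ blocks of nearly equal length
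$l\asymp n^{1-2\eps}$. On a block $(v,v+l]$, \eqref{one} and \eqref{F2} give
$\E(\Lambda_t|\F_v)\prec(1+Y_v)(n/(t-v))^{1-d}$. Since $d>0$, the block average of
$\Lambda_t$ has conditional mean $\prec n^{2\eps}(1+Y_v)$. So this average exceeds
$n^{3\eps}(1+Y_v)/200$ with conditional probability $o(1)$. By Azuma's inequality, this
happens in at most a fraction $1/300$ of the blocks. In every other block, (d) fails
for at most a fraction $1/200$ of the times.

Now take $t$ satisfying (a)--(d). Then $|D_t^{ij}|\le C\nu\sigma_t^{2-i-j}$. The
quadratic coefficients are
\[
D_t^{20}=\check c^2-c^2,\qquad D_t^{11}=\check c^22^{\check d}-c^22^d,\qquad
D_t^{02}=\check c^2(4^{\check d-1}+\check\gamma)-c^2(4^{d-1}+\gamma).
\]
This proves the bound for $\check c,\check d,\check\gamma$. Differentiating $D_t$ in
$r_{t-1}$ gives
$2(\check cV_t^{\check\psi}-cV_t)=D_t^{10}+2D_t^{20}r_{t-1}+D_t^{11}r_{t-2}$. Hence
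$|V_t^{\check\psi}-V_t|\le C\nu\sigma_t\log n$. Choose $t$ so that $t-1$ also
satisfies (a), and subtract the two volatility recursions. We obtain
$|\check\omega^2-\omega^2|\le C\nu\sigma_t^2\log n\le Cn^{7\eps-d}\log n$, as required.

For every grid pair $(c',d')$ within $C\nu$ of $(c,d)$, \eqref{self} gives
\[
\sum_{s=1}^{t-1}\big(c'(t-s)^{d'-1}-b(t-s)\big)r_s\prec\nu\Lambda_t .
\]
So $|\check Q(t)-Q_0(t)|\le n^{5\eps-1/2}(1+Y_n)$ for at least half of the $t\in I$.
Choose $k_0$ such points at mutual distances at least $n_1/(4k_0)$. Lagrange
interpolation gives
$n^i|(\check Q-Q_0)^{(i)}(n)|\le Cn^{7\eps-1/2}(1+Y_n)$ for $i\le2$. Since $7\eps<d$,
the lemma follows. \done

\pf{Theorem \ref{upper}} First we replace the stationary process by $\M(-n^K,a)$.
Couple the two through the noise, and mark the second by a bar. By \eqref{two},
\eqref{rio} and conditional Jensen's inequality,
\[
\E[f_0-\bar f_0]_t^2\le\E[V-\bar V]_t^2\le Cn^{-2Kh},\qquad t\ge1.
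\]
By \eqref{tv} with $v=0$, the laws of the two samples are at distance at most
$Cn^{1/2-Kh}$. This is $o(n^{-\rho})$ for a large integer $K$. From now on the process
is $\M(-n^K,a)$.

Note that $n^{-\rho}=(\tau/n)^\lambda\ge n^{-\lambda}\tau^\kappa$ and
$n^{-2\lambda}\tau^{-2\kappa}=n^{-(\lambda+\kappa/2-1)}$. Both are at most
$n^{-\rho_*}$. We discard negligible events, and also the event
$\{Y_n>n^{-\eps}/\tau\}$, which has probability $\lesssim n^{-\rho+\kappa\eps}$ by
\eqref{F0}. Lemma~\ref{fit} then applies, and only $\check a$ remains to be treated.

Put $\check A_1:=n\check Q'(n)/(d-1)$ and
$\check A_2:=n^2\check Q''(n)/((d-1)(d-2))$. By \eqref{jets},
\[
\check Q(n)=a+A_0+o(1),\qquad |\check A_i-A_i|\le C\tau^2(1+Y_n)=o(\tau).
\]
The correction in \eqref{est} equals $(1+O(\nu))\check A_1^2/\check A_2$. It is made
exactly when $\check A_2\ne0$ and $|\check A_1|>\tau'$, for some
$\tau'\in[\tau,3\tau]$. By \eqref{self} and Lemma~\ref{energy},
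$|A_0|+|A_1|\prec\tau^2+Y_0$. So if $Y_0\le n^{-\eps}\tau$, no correction is made and
$\check a=a+o(1)$.

Otherwise $y<Y_0\le2y$ for one of the $O(\log n)$ values
$y=2^in^{-\eps}\tau\le1/\tau$, $i\ge0$. Then $|A_0|\le n^{\eps/2}y$ and
$t:=T_y\le0$. Write $\mu:=\mu_t$ and
\[
\check A_i=A_0/\mu^i+e_i,\qquad |e_i|\le C(W_t+\tau^2),\qquad i=1,2.
\]
We divide the pairs $(y,t)$ into three classes.

{\it (1) $y\le n^{-\eps}\min(1,\mu\tau)$.} If $W_t\le z:=n^{-\eps}\tau$, then
$A_0=o(1)$ and $\check A_1=o(\tau)$, so $\check a=a+o(1)$. By Lemma~\ref{key}, the
events $\{T_y=t,W_t>z\}$ have total probability
$\lesssim n^{2\kappa\eps}(n^{-2\lambda}\tau^{-2\kappa}+n^{-\lambda}\tau^\kappa)$.

{\it (2) Not (1), and $\mu\tau\ge n^{-2\eps}$.} Here $y\ge n^{-3\eps}$ and
$m_t\ge n^{1-2\eps}/\tau$. By \eqref{F0}, the events $\{T_y=t\}$ in this class have
total probability $\lesssim n^{(3\kappa+2\lambda)\eps}(\tau/n)^\lambda$.

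{\it (3) Not (1), and $\mu\tau<n^{-2\eps}$.} Here $y>n^{-\eps}\mu\tau$. Put
$z:=n^{-\eps}\tau/\mu$, so that $z\ge n^\eps\tau^2$. By Lemma~\ref{key} and
$\kappa>\lambda$, the events $\{T_y=t,W_t>z\}$ have total probability
\[
\lesssim n^{2\kappa\eps}\sum_{t\le0:\ \mu_t\le1/\tau}m_t^{-\lambda-1}
\big(n^{-\lambda}\tau^{-2\kappa}+(\mu_t\tau)^\kappa\big)
\lesssim n^{2\kappa\eps}\big(n^{-2\lambda}\tau^{-2\kappa}+(\tau/n)^\lambda\big).
\]
Suppose that $W_t\le z$. Then $\mu e_1$ and $\mu^2e_2$ are $o(\mu\tau)$. If
$|\check A_1|\le\tau'$, then $|A_0|\le4\mu\tau=o(1)$ and no correction is made. If
$|\check A_1|>\tau'$, then $|A_0|\ge\mu\tau/2$. In this case $\check A_2\ne0$ and
\[
\frac{\check A_1^2}{\check A_2}=\frac{(A_0+\mu e_1)^2}{A_0+\mu^2e_2}
=A_0+o(\mu\tau).
\]
Since $\nu A_0=o(1)$, we get $\check a=a+o(1)$ in both cases.

All the $o(1)$ terms are nonrandom and uniform in $a$. Adding the exceptional
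probabilities, and using $\lambda<\kappa$, proves the bound. Finally,
\[
(\lambda+\kappa/2-1)-\rho=\kappa\Big(\frac12-\frac h4-\frac{h^2}2\Big)-1+\frac h2 .
\]
The right-hand side increases in $\kappa$ and equals $d(1+3h/2)>0$ at $\kappa=3$.
Hence $\rho_*=\rho$ for $\kappa\ge3$. \done

\end{document}
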